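\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\peel}{\textsc{PeelGMM}\xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Computational Price of a Misspecified Surrogate Loss\\ in Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions to surrogate-loss classification make policy learning tractable, and they find the optimal policy when the surrogate model is exactly correct. If one assumes only that the optimal policy is linear, the problem is known to be hard. We determine what happens between these extremes. Suppose the surrogate model is correct up to an unknown factor in $[1,\Lambda]$ that varies arbitrarily with the context. We give a moment-based learner that attains regret $\eps$ with $d$ features using $(d\Lambda)^{O(\sqrt\Lambda\log(1/\eps))}$ samples and time. It works for every covariate distribution and every unknown monotone link, with no smoothness, margin, or norm condition. The exponent is optimal for statistical query learners, in $\Lambda\ge2$ and small $\eps$ jointly, up to a factor of order $\log\Lambda$. For each fixed $\Lambda>1$, however close to one, the statistical query complexity is $d^{\Theta(\log(1/\eps))}$. At $\Lambda=1$ our learner runs in polynomial time and learns arbitrary monotone single-index models under arbitrary distributions.
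\end{abstract}

\section{Introduction}

Learning a treatment rule from logged data poses both a statistical and a computational problem. For example, a hospital may believe that the patients who benefit from a drug are those with a high value of some linear risk score, while knowing little about how much each of them benefits. The best such score can be found from a modest amount of data by maximizing an estimate of policy value \citep{kitagawa2018,athey2021}. But that maximization is combinatorial and does not scale with the number of features.

The usual remedy is to pass to weighted classification with a convex surrogate loss \citep{zhao2012,jiang2019}. \citet{bennett2020} examined what it means for such a surrogate to be correctly specified. They showed that it is a conditional moment restriction, that it makes the surrogate minimizer an optimal policy, and that it supplies many more moment equations than loss minimization uses. They used the additional equations to reduce variance.

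However, correct specification is a knife-edge condition. It prescribes, at every context, the exact ratio of the treatment effect to the mean absolute score. Changing the outcome noise or the logging policy will generally destroy it, even though the optimal policy is unchanged. Indeed, \citet{bennett2020} point out that it holds in none of their synthetic scenarios. This raises the question of whether the optimal policy can still be learned tractably when the surrogate is only roughly right.

We answer this question when ``roughly'' means up to a factor in $[1,\Lambda]$ that depends on the context in an arbitrary way. The case $\Lambda=1$ contains correct specification, and $\Lambda=\infty$ says essentially just that the optimal policy is linear. In between, the complexity is governed by the degree of a Chebyshev polynomial,
\begin{equation}\label{eq:k}
k(\Lambda,\eps)=\min\Big\{k\ge1\text{ odd}:\Big(\tfrac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^k\le\tfrac\eps8\Big\}
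\le2+\tfrac{\sqrt\Lambda}2\log\tfrac8\eps .
\end{equation}
Additional moment equations turn out to give robustness as well as efficiency. Polynomial critics of this degree suffice to reach regret $O(\eps)$ under every covariate distribution (Theorem~\ref{thm:upper}). Conversely, no statistical query learner can have a much smaller exponent, even in a randomized trial with a logistic link and a known covariate distribution (Theorem~\ref{thm:lower}).

\subsection{Setting and Assumptions}

We observe $n$ iid copies of $(X,T,Y)$, where $X$ is a context, $T\in\{-1,1\}$ is a treatment, and $Y=Y(T)$ is an outcome. Let $\tau(x)=\e[Y(1)-Y(-1)\mid X=x]$. From each observation we compute a score $\psi$, such as the inverse-propensity or doubly robust score.

\begin{assumption}[Valid Score]\label{asm:score}
$\e[\psi\mid X]=\tau(X)$ and $|\psi|\le1$.
\end{assumption}

A policy $\pi$ maps contexts to $\{-1,1\}$, or to $[-1,1]$ if it is randomized. Its value and regret are
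\[
J(\pi)=\e[\pi(X)\tau(X)],\qquad \regret(\pi)=\e|\tau(X)|-J(\pi).
\]
Regret is thus measured against the best unconstrained policy. We are given features $\phi(x)\in\R^d$ with $\phi_1\equiv1$, and we write $g_\theta(x)=\theta^T\phi(x)$. We place no condition on the distribution of $\phi(X)$. Throughout, $\sign(0)=1$, and $c,C$ are positive absolute constants.

\subsection{Tractability}\label{sec:sq}

If the optimal policy is linear, exhaustive search attains expected regret $O(\sqrt{d/n})$. Our concern is with learners that run in time polynomial in the length of their input, with features given as rational numbers. None of our sample sizes depends on the number of bits in the features.

For lower bounds we use the statistical query (SQ) model of \citet{kearns1998}. An \emph{SQ learner with tolerance $\beta$} adaptively chooses functions $h(X,T,Y)\in[-1,1]$ and receives each expectation up to an arbitrary error of size at most $\beta$. We also give it the joint law of $(X,|\psi|)$ and unlimited computation. A sample of size $n$ corresponds to a tolerance of about $n^{-1/2}$. The model describes methods that rely only on the accuracy of sample averages, such as gradient descent on a surrogate loss or on an adversarial moment objective. It also contains the learner we propose.

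\subsection{Related Work}

The moment approach of \citet{bennett2020} is developed further by \citet{bennett2023}, again for a restriction that holds exactly. \citet{kitagawa2021} and \citet{liu2026} give other conditions under which a single convex surrogate recovers an optimal rule. Our model contains binary choice with bounded but otherwise unknown heteroskedasticity, a subclass of the model of \citet{manski1985}; see also \citet{khan2013}.

For $\Lambda=1$, monotone single-index models are learnable in polynomial time when the link is Lipschitz and the scale of the index is bounded \citep{kalai2004,kalai2009,gollakota2023}. So is the step link of random classification noise \citep{blum1998}. For noise that is not a function of the index, distribution-free algorithms match a worst-case noise level \citep{dgt2019} or the error of an uncorrupted generalized linear model \citep{chen2020}. Neither guarantee makes the regret vanish, and with only a sign restriction vanishing regret is SQ-hard \citep{chen2020,nasser2022}. Vanishing regret is known for Gaussian or similarly regular covariates \citep{dkktz2020,dkktz2022}. For general covariates, approximating a steep sigmoid \citep{shalev2011} requires norm bounds and time exponential in $1/\eps$. We know of no earlier distribution-free quasi-polynomial guarantee for any $\Lambda>1$.

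Several of our tools come from this literature. The refinement of level sets follows \citet{kalai2004} and multicalibration \citep{hebert2018}, particularly its low-degree form \citep{gopalan2022}. The square-root saving from one-sided Chebyshev approximation appears in the work of \citet{kanade2014} on reliable learning. Deciding one subpopulation at a time, after a transform of \citet{forster2002}, follows \citet{dgt2019} and \citet{dkt2021}. Our lower bound uses hidden directions and moment matching by duality \citep{dks2017,dkpz2021}. The closest such result is the $d^{\Omega(\log(1/\eps))}$ bound of \citet{dkktz2022} for Massart noise. What is new here is the scale-free moment criterion of Theorem~\ref{thm:moment}, its use without distributional assumptions, and hard instances that respect any given $\Lambda>1$ and exhibit the product of $\sqrt\Lambda$ and $\log(1/\eps)$.

\section{The Surrogate-Loss Reduction and Its Approximate Specification}\label{sec:model}

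In this section we recall the reduction and state our relaxation of correct specification.

Keep each observation with probability $|\psi|$ and label it $S=\sign(\psi)$, as in \citet{zadrozny2003}. Let $\mu$ be the law of a kept context. Among kept observations, the regression function of $S$ is
\[
\eta(x)=\frac{\tau(x)}{\e[|\psi|\mid X=x]}\in[-1,1],
\]
and
\begin{equation}\label{eq:regret}
\regret(\pi)=\e|\psi|\cdot\e_\mu\big[|\eta|-\eta\pi\big].
\end{equation}
The unconstrained minimizer $g^\circ$ of the $|\psi|$-weighted logistic loss solves $\tanh(g^\circ/2)=\eta$. Correct specification in the sense of \citet{bennett2020} says that $g^\circ=g_\theta$ for some $\theta$. We assume much less.

\begin{assumption}[Specification up to a Factor $\Lambda$]\label{asm:spec}
There are $\theta\in\R^d$ and a nondecreasing $\sigma:\R\to[-1,1]$, with $s\sigma(s)\ge0$ for all $s$, such that
\[
\eta(x)\text{ lies between }\sigma(g_\theta(x))\text{ and }\sigma(\Lambda g_\theta(x))\quad\text{for $\mu$-almost every }x.
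\]
\end{assumption}

The learner knows only $\Lambda\ge1$, or an upper bound on it. The link $\sigma$ may have jumps and flat pieces. An optimal policy is given by $\pi^*(x)=\sign(g_\theta(x))$ when $g_\theta(x)\ne0$ and $\pi^*(x)=\sign(\sigma(0))$ otherwise. The assumption covers the following cases.
\begin{itemize}
\item \emph{A roughly correct surrogate.} Here $g^\circ=wg_\theta$ for an arbitrary function $w(x)\in[1,\Lambda]$. Take $\sigma(s)=\tanh(s/2)$.
\item \emph{A roughly linear effect.} Here $\tau=wg_\theta$ with $w(x)\in[1,\Lambda_1]$, and $\psi$ is any valid score with $\e[|\psi|\mid X]\ge1/\Lambda_2$. Take $\Lambda=\Lambda_1\Lambda_2$ and let $\sigma$ clip its argument to $[-1,1]$.
\item \emph{Heteroskedastic binary choice.} Here $S=\sign(g_\theta(X)+s(X)U)$, where $s(x)\in[1/\Lambda,1]$ is unknown and $U$ is independent of $X$ with an unknown continuous law of median zero.
\end{itemize}

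\section{The Moment Conditions That Survive Misspecification}

In this section we show that finitely many moments can certify the optimal action, although they cannot identify $\eta$.

\subsection{The Local Moment Problem}

The moments of \citet{bennett2020} ask that the residual $S-\tanh(g_\theta(X)/2)$ be orthogonal to all critics $f(X)$. When $\Lambda>1$ they generally have no solution. We instead take a subpopulation $Q$ and a \emph{constant} prediction $v$, and ask that $S-v$ be nearly orthogonal to polynomial critics. Fix $\eps\in(0,1)$, and let
\[
k=k(\Lambda,\eps),\qquad \zeta=1\big/\big\lceil30(2\Lambda)^{2k}\eps^{-2}\big\rceil .
\]

\begin{theorem}[Low-Degree Moments Certify the Optimal Action]\label{thm:moment}
Suppose Assumption~\ref{asm:spec} holds. Let $Q\ll\mu$ be a probability law with $\e_Q|g_\theta|^k<\infty$, and let $v\in[-1,1]$ satisfy
\begin{equation}\label{eq:moment}
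\big|\e_Q[(\eta-v)\,q(g_\theta)]\big|\le\zeta\,\e_Q|q(g_\theta)|
\end{equation}
for all polynomials $q$ of degree at most $k$. Then
\begin{equation}\label{eq:pure}
\e_Q\big[(|\eta|+|v|)\,\ind{\pi^*\ne\sign(v)}\big]\le\eps .
\end{equation}
If $\Lambda=1$, then also $\e_Q|\eta-v|\le3\eps$, and this part does not require $s\sigma(s)\ge0$.
\end{theorem}

To see why, let $v>0$ and let $\sigma$ cross the level $v$ at $t$. The residual $\eta-v$ is positive where $g_\theta>t$ and nonpositive where $g_\theta<t/\Lambda$. Its sign is uncertain only on $[t/\Lambda,t]$. An odd-degree Chebyshev polynomial for this interval has the sign of the residual outside it, and is larger on $(-\infty,0]$ than inside it by a factor of at least $e^{2k/\sqrt\Lambda}/2$. Contexts that receive the wrong action therefore contribute an amount that nothing else can cancel.

\subsection{Comparison with Polynomial Regression}

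One might instead try to approximate $\eta$ or $\pi^*$ by a polynomial. This fails because $\eta$ can be arbitrarily rough, and because $g_\theta(X)$ can range over arbitrarily many orders of magnitude. In Theorem~\ref{thm:moment} the polynomial depends on $v$, and its degree depends only on the ratio of the endpoints of $[t/\Lambda,t]$. The scale $t$ does not appear.

\section{Tractable Policy Learning Reductions}

In this section we split almost the whole population into pieces that satisfy \eqref{eq:moment}. Since $\theta$ is unknown, we enforce the condition for all polynomials of degree at most $k$ in $\phi$. These are spanned by $D\le d^k$ monomials.

\subsection{Bounded Instruments for Arbitrary Covariates}

Polynomial moments cannot be estimated under an arbitrary distribution, and they may not exist. However, every distribution has a sizable subpopulation on which they can all be estimated to the relative accuracy that \eqref{eq:moment} requires. Let $\gamma=1/(16D^2)$.

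\begin{lemma}\label{lem:instruments}
Let $\nu$ be any law of $X$. From $\operatorname{poly}(D,\log(1/\delta))$ draws, one can compute in polynomial time a weight $\omega(x)\in[0,1]$ and an instrument $u(x)\in\R^{D'}$, with $D'\le D$ and $\|u(x)\|_2\le1$, such that with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\e_\nu\omega\ge\gamma$.
\item[(b)] For every polynomial $P$ of degree at most $k$ in $\phi$, there is a vector $b$ with $\omega P=b^Tu$ and $\gamma\|b\|_2\le\e_\nu[\omega|P|]$.
\end{enumerate}
\end{lemma}

\subsection{PeelGMM Policy Learner}

Set
\[
\xi=\frac{\gamma\zeta}{3D},\qquad h=\frac1{\lceil8/\xi^2\rceil},\qquad m_0=\frac{\eps h}9 .
\]
The learner maintains a prediction $p(x)\in h\mathbb Z\cap[-1,1]$ and the fraction $R(x)\in[0,1]$ of each context that is still undecided. It starts from $p\equiv0$ and $R\equiv1$. It then repeats the following steps, using fresh data each time.
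\begin{enumerate}
\item For each level $v$, estimate $\e_\mu[R\ind{p=v}]$ to within $m_0$. If all estimates are at most $2m_0$, stop. Otherwise choose a level $v$ whose estimate exceeds $2m_0$, and let $\nu\propto R\ind{p=v}\mu$.
\item Obtain $\omega$ and $u$ for $\nu$ from Lemma~\ref{lem:instruments}. Estimate each $\e_\nu[(S-v)u_i]$ to within $\xi$.
\item \emph{Refine.} Suppose the estimate for some $i$ exceeds $2\xi$ in absolute value, and let $s$ be its sign. On $\{p=v\}$, add to $p$ the function $s\xi u_i$ rounded toward zero to a multiple of $h$, and clip to $[-1,1]$.
\item \emph{Peel.} If there is no such $i$, record a new piece $c_j=R\ind{p=v}\omega$ with level $v_j=v$, and replace $R$ by $R-c_j$.
\end{enumerate}
The outputs are
\[
\hat\pi(x)=\sign\Big(\sum_jc_j(x)\sign(v_j)\Big),\qquad \hat\eta(x)=\sum_jc_j(x)v_j .
\]
All of these functions are evaluated at a new context by replaying the steps. If the data run out, the learner returns an arbitrary policy.

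\subsection{Balanced Moments Imply Low Regret}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
Suppose Assumptions~\ref{asm:score} and~\ref{asm:spec} hold, and let
\[
n(\eps)=(2d\Lambda)^{C\,k(\Lambda,\eps)}\,\eps^{-C}.
\]
\begin{enumerate}
\item[(a)] Given $n(\eps)$ observations, \peel runs in polynomial time and has $\regret(\hat\pi)\le6\eps$ with probability at least $0.9$. It can also be run as an SQ learner with $n(\eps)$ queries of tolerance $1/n(\eps)$.
\item[(b)] Given $n(c\eps^3/d)$ observations, one can find in polynomial time a linear policy $\sign(g_{\hat\theta})$ whose regret is at most $6\eps$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

The bound in (a) is polynomial in $d$ for fixed $\Lambda$ and $\eps$. It is polynomial in both $d$ and $1/\eps$ when $\Lambda-1\le\eps^{a}$ for a fixed $a>0$. The labels enter only through averages, so a small bias from estimated nuisance functions can be absorbed into the error allowed in Step~2.

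The case $\Lambda=1$ gives a regression result of independent interest.

\begin{corollary}[Monotone Single-Index Models]\label{cor:sim}
Let $(X,S)$ have any law with $S\in[-1,1]$ and $\e[S\mid X]=\sigma(\theta^T\phi(X))$ for some nondecreasing $\sigma$. From $\operatorname{poly}(d/\eps)$ observations and in polynomial time, \peel returns $\hat\eta$ with $\e|\hat\eta(X)-\e[S\mid X]|\le4\eps$ with probability at least $0.9$.
\end{corollary}

\section{Hard Scenarios}

In this section we show that the exponent in Theorem~\ref{thm:upper} is essentially necessary.

\begin{theorem}[Statistical Query Lower Bound]\label{thm:lower}
For every $\Lambda>1$ there are $c_\Lambda,\eps_\Lambda,d_\Lambda>0$ with the following property. Let $\eps\le\eps_\Lambda$ and $d\ge d_\Lambda$, and suppose $k'=c_\Lambda\log(1/\eps)\le d^{1/5}$. Then every SQ learner that makes at most $\exp(d^{1/5})$ queries of tolerance $d^{-k'}$ has regret greater than $\eps$, with probability at least $0.9$, on some instance satisfying Assumptions~\ref{asm:score} and~\ref{asm:spec}. For $\Lambda\ge2$ one can take
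\[
c_\Lambda=c\,\frac{\sqrt\Lambda}{\log\Lambda},\qquad \eps_\Lambda=\Lambda^{-C},\qquad d_\Lambda=C .
\]
The instances are randomized trials with $|\psi|=1$, link $\sigma(s)=\tanh(s/2)$, and a common known law of $X$.
\end{theorem}

In these instances the features are the entries of a Wishart matrix $W$ with $2\alpha$ degrees of freedom. Treatment is harmful exactly when $e^TWe$ is small for a hidden unit vector $e$. The variable $e^TWe/2$ has a Gamma law with shape $\alpha$. Under that law, every polynomial of degree $m\ge\alpha$ has nearly all of its $L_1$ mass between $c\alpha^2/m$ and $Cm$. The ratio of these endpoints is below $\Lambda$ for $m$ as large as $c\alpha\sqrt\Lambda$. The unknown factor can then be chosen to cancel all moments up to degree $m$, while the harmful region retains probability $\Lambda^{-O(\alpha)}$.

Theorems~\ref{thm:upper} and~\ref{thm:lower} can also be read in terms of sample size. Fix $\Lambda\ge2$ and $K\ge C$, and let $n=d^K$ with $d$ large. Then \peel attains regret $Ce^{-cK/\sqrt\Lambda}$. No SQ learner with polynomially many queries, even of tolerance $1/n$, can guarantee regret $\Lambda^{-C(1+K/\sqrt\Lambda)}$. Exhaustive search, in contrast, has regret tending to zero as $d$ grows.

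\section{Conclusion}

We studied policy learning when the surrogate model is correct only up to an unknown factor $\Lambda$. Moment conditions of degree $O(\sqrt\Lambda\log(1/\eps))$ recover the optimal policy under every covariate distribution. Any fixed amount of misspecification rules out fully polynomial SQ learning, but leaves the problem quasi-polynomial.

Three limitations remain. Our exponents differ by a factor of order $\log\Lambda$. The lower bound concerns SQ learners rather than all algorithms. Finally, the constants in \peel are large, and we have not evaluated it empirically.

\begin{thebibliography}{99}

\bibitem[Abramowitz \& Stegun(1964)]{abramowitz1964}
Abramowitz, M. and Stegun, I.~A. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[Athey \& Wager(2021)]{athey2021}
Athey, S. and Wager, S. Policy learning with observational data. \emph{Econometrica}, 89, 2021.

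\bibitem[Bennett \& Kallus(2020)]{bennett2020}
Bennett, A. and Kallus, N. Efficient policy learning from surrogate-loss classification reductions. arXiv:2002.05153, 2020.

\bibitem[Bennett \& Kallus(2023)]{bennett2023}
Bennett, A. and Kallus, N. The variational method of moments. \emph{Journal of the Royal Statistical Society B}, 85, 2023.

\bibitem[Blum et~al.(1998)]{blum1998}
Blum, A., Frieze, A., Kannan, R., and Vempala, S. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.

\bibitem[Chen et~al.(2020)]{chen2020}
Chen, S., Koehler, F., Moitra, A., and Yau, M. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In \emph{NeurIPS}, 2020.

\bibitem[Diakonikolas et~al.(2017)]{dks2017}
Diakonikolas, I., Kane, D.~M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

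\bibitem[Diakonikolas et~al.(2019)]{dgt2019}
Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem[Diakonikolas et~al.(2020)]{dkktz2020}
Diakonikolas, I., Kane, D.~M., Kontonis, V., Tzamos, C., and Zarifis, N. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020.

\bibitem[Diakonikolas et~al.(2021a)]{dkpz2021}
Diakonikolas, I., Kane, D.~M., Pittas, T., and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021a.

\bibitem[Diakonikolas et~al.(2021b)]{dkt2021}
Diakonikolas, I., Kane, D.~M., and Tzamos, C. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021b.

\bibitem[Diakonikolas et~al.(2022)]{dkktz2022}
Diakonikolas, I., Kane, D.~M., Kontonis, V., Tzamos, C., and Zarifis, N. Learning general halfspaces with general Massart noise under the Gaussian distribution. In \emph{STOC}, 2022.

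\bibitem[Diakonikolas et~al.(2023)]{dtk2023}
Diakonikolas, I., Tzamos, C., and Kane, D.~M. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023.

\bibitem[Forster(2002)]{forster2002}
Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem[Gollakota et~al.(2023)]{gollakota2023}
Gollakota, A., Gopalan, P., Klivans, A., and Stavropoulos, K. Agnostically learning single-index models using omnipredictors. In \emph{NeurIPS}, 2023.

\bibitem[Gopalan et~al.(2022)]{gopalan2022}
Gopalan, P., Kim, M.~P., Singhal, M., and Zhao, S. Low-degree multicalibration. In \emph{COLT}, 2022.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

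\bibitem[Jiang et~al.(2019)]{jiang2019}
Jiang, B., Song, R., Li, J., and Zeng, D. Entropy learning for dynamic treatment regimes. \emph{Statistica Sinica}, 29, 2019.

\bibitem[Kalai(2004)]{kalai2004}
Kalai, A. Learning monotonic linear functions. In \emph{COLT}, 2004.

\bibitem[Kalai \& Sastry(2009)]{kalai2009}
Kalai, A. and Sastry, R. The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.

\bibitem[Kanade \& Thaler(2014)]{kanade2014}
Kanade, V. and Thaler, J. Distribution-independent reliable learning. In \emph{COLT}, 2014.

\bibitem[Kearns(1998)]{kearns1998}
Kearns, M. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Khan(2013)]{khan2013}
Khan, S. Distribution free estimation of heteroskedastic binary response models using probit/logit criterion functions. \emph{Journal of Econometrics}, 172, 2013.

\bibitem[Kitagawa \& Tetenov(2018)]{kitagawa2018}
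Kitagawa, T. and Tetenov, A. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 2018.

\bibitem[Kitagawa et~al.(2021)]{kitagawa2021}
Kitagawa, T., Sakaguchi, S., and Tetenov, A. Constrained classification and policy learning. arXiv:2106.12886, 2021.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, N., Liu, Y., Sasaki, Y., and Wan, Y. Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399, 2026.

\bibitem[Manski(1985)]{manski1985}
Manski, C.~F. Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics}, 27, 1985.

\bibitem[Nasser \& Tiegel(2022)]{nasser2022}
Nasser, R. and Tiegel, S. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

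\bibitem[Shalev-Shwartz et~al.(2011)]{shalev2011}
Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[Zadrozny et~al.(2003)]{zadrozny2003}
Zadrozny, B., Langford, J., and Abe, N. Cost-sensitive learning by cost-proportionate example weighting. In \emph{ICDM}, 2003.

\bibitem[Zhao et~al.(2012)]{zhao2012}
Zhao, Y., Zeng, D., Rush, A.~J., and Kosorok, M.~R. Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107, 2012.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
All expectations are under $Q$. Write $g=g_\theta$, $r=\eta-v$, and $\delta=\eps/4$. We show that, for $v\ge0$,
\begin{equation}\label{eq:goal}
\e[|r|\mathbf 1_B]\le\eps,\qquad\text{where }B=\{g\le0,\ \eta\le0\}.
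\end{equation}
This gives \eqref{eq:pure}, because $\{\pi^*=-1\}\subseteq B$ and $|r|=|\eta|+|v|$ on $B$. For $v<0$, apply \eqref{eq:goal} to $(-g,-\eta,-v)$ with link $s\mapsto-\sigma(-s)$.

Suppose \eqref{eq:goal} fails. Taking $q=1$ in \eqref{eq:moment} gives $|\e r|\le\zeta\le\eps/4$, so $\e\max(r,0)>3\eps/4$. Since $-2\le r\le1$, the events
\[
E_+=\{r>\delta\},\qquad E_-=B\cap\{r<-\delta\}
\]
each have probability at least $\eps/3$. Define
\begin{gather*}
t=\sup\{s:\sigma(s)\le v\},\qquad t_+=\sup\{s:\sigma(s)\le v+\delta\},\\
t_-=\min\big(0,\ \inf\{s:\sigma(s)\ge v-\delta\}\big).
\end{gather*}
These are finite because $E_+$ and $E_-$ have positive probability. Also $t_-\le0\le t\le t_+$, because $\sigma\le0$ on $(-\infty,0)$. Assumption~\ref{asm:spec} and the monotonicity of $\sigma$ give the following, almost surely.
\begin{enumerate}
\item[(i)] If $g>t$ then $r>0$, and if $g<t/\Lambda$ then $r\le0$.
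\item[(ii)] If $g>t_+$ or $g<t_-$, then $|r|>\delta$.
\item[(iii)] On $E_+$ we have $g\ge t_+/\Lambda$, and on $E_-$ we have $g\le t_-/\Lambda$.
\end{enumerate}

\emph{The critic.} Let $I=[t/\Lambda,t]$, and let $q(s)=\prod_{i=1}^k(s-s_i)$ be the monic Chebyshev polynomial of $I$. If $I$ is a single point, let $q(s)=(s-t)^k$. All roots lie in $I$, so $a=|q(0)|\ge(t/\Lambda)^k$, and $|q|\ge a$ on $(-\infty,0]$. For $\Lambda>1$, the standard Chebyshev polynomial satisfies
\[
T_k\Big(\frac{\Lambda+1}{\Lambda-1}\Big)\ge\frac12\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^k\ge\frac4\eps .
\]
Hence $|q|\le a\eps/4$ on $I$. This also holds when $I$ is a point.

Let $\Gamma=\e|r\,q(g)|$. The failure of \eqref{eq:goal} gives $\Gamma\ge a\eps$. Moreover $\Gamma>0$. This is clear if $t>0$. If $t=0$, then $q$ vanishes only at zero, and $r$ is constant on $\{g=0\}$. So one of $E_+$ and $E_-$ is disjoint from $\{g=0\}$, and again $\Gamma>0$.

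Since $k$ is odd, (i) gives $r\,q(g)\ge0$ when $g\notin I$. When $g\in I$ we have $|r\,q(g)|\le a\eps/4$: either $t=0$ and $q(g)=0$, or $g>0$ and $|r|\le1$. Therefore
\begin{equation}\label{eq:signal}
\e[r\,q(g)]\ge\Gamma-a\eps/2\ge\Gamma/2 .
\end{equation}

\emph{The size of the critic.} Let $M=\max(t_+,|t_-|)$. On $[-M,M]$ we have $|q|\le(2M)^k$. So (ii) gives
\[
\e|q(g)|\le(2M)^k+\Gamma/\delta .
\]
If $M\le2\Lambda t$, then $(2M)^k\le(4\Lambda^2)^ka\le(2\Lambda)^{2k}\Gamma/\eps$. Now suppose $M>2\Lambda t$. By (iii), $|g|\ge M/\Lambda$ on one of $E_+$ and $E_-$. On that event $|q(g)|\ge(M/\Lambda-t)^k\ge(M/(2\Lambda))^k$. Thus
\[
\Gamma\ge\frac{\delta\eps}3\Big(\frac M{2\Lambda}\Big)^k,\qquad\text{that is,}\qquad(2M)^k\le\frac{12(4\Lambda)^k\Gamma}{\eps^2}.
\]
In both cases $\e|q(g)|\le13(2\Lambda)^{2k}\Gamma/\eps^2$. Now \eqref{eq:moment} gives $\e[r\,q(g)]\le13\Gamma/30$, which contradicts \eqref{eq:signal}.

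\emph{The second claim.} Let $\Lambda=1$, so that $r=\sigma(g)-v$, and suppose $\e|r|>3\eps$. Since $|\e r|\le\zeta$ and $|r|\le2$, the events $\{r>\delta\}$ and $\{r<-\delta\}$ each have probability at least $\eps/3$. Define $t$ and $t_+$ as before, and now let $t_-=\inf\{s:\sigma(s)\ge v-\delta\}$. These are finite, with $t_-\le t\le t_+$.

Take $q(s)=s-t$ and $M=\max(t_+-t,\,t-t_-)$. Then $r\,q(g)\ge0$ everywhere. Its mean $\Gamma$ is positive, because $r$ takes both signs and is constant on $\{g=t\}$. On one of the two events above $|q(g)|\ge M$, so $\Gamma\ge M\delta\eps/3$. Also, $|q(g)|>M$ implies $|r|>\delta$. Hence $\e|q(g)|\le M+\Gamma/\delta\le16\Gamma/\eps^2$. Then \eqref{eq:moment} gives $\Gamma\le16\zeta\Gamma/\eps^2<\Gamma$, a contradiction.
\end{proof}

For Lemma~\ref{lem:instruments} we use the algorithmic Forster decomposition \citep{dkt2021,dtk2023}, which states the following. Given a finite multiset of nonzero points in $\R^D$, one can find in polynomial time, with high probability, a subspace $V$ of dimension $D'\ge1$ and an invertible linear map $A:V\to\R^{D'}$ with two properties. First, $V$ contains at least a fraction $D'/D$ of the points. Second, the average of $(Az)(Az)^T/\|Az\|_2^2$ over the points $z$ in $V$ has all eigenvalues at least $1/(2D')$.

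\begin{proof}[Proof of Lemma~\ref{lem:instruments}]
Let $\Phi(x)\in\R^D$ list the monomials. It is nonzero because it includes the constant. Apply the decomposition to the sampled values of $\Phi(X)$. For a unit vector $e\in\R^{D'}$, let
\[
F_e(x)=\ind{\Phi(x)\in V}\frac{(e^TA\Phi(x))^2}{\|A\Phi(x)\|_2^2}\in[0,1].
\]
The sample mean of $F_e$ is at least $1/(2D)$. So $\{F_e\ge1/(4D)\}$ has sample frequency at least $1/(4D)$. As $(V,A,e)$ varies, these sets are intersections of two sets defined by quadratic inequalities in $\Phi$, so they form a class of VC dimension $O(D^2)$. By uniform convergence, with probability at least $1-\delta$ we have $\nu(F_e\ge1/(4D))\ge1/(8D)$ for every $e$.

When $\Phi(x)\in V$, put $\omega_0(x)=1/\|A\Phi(x)\|_1$ and $u(x)=\omega_0(x)A\Phi(x)$. Otherwise set both to zero. Then $\|u\|_2\le\|u\|_1\le1$, and $|e^Tu|\ge\sqrt{F_e/D}$. Hence
\[
\e_\nu|b^Tu|\ge\frac1{8D}\cdot\frac1{2D}\|b\|_2=\gamma\|b\|_2\qquad\text{for all }b\in\R^{D'}.
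\]
Every polynomial $P$ of degree at most $k$ is linear in $\Phi$, and $A$ is invertible on $V$. So $\omega_0P=b^Tu$ for some $b$, which proves (b) for $\omega_0$ and for all its positive multiples.

For $P=1$ we get $\omega_0=b_0^Tu\le\|b_0\|_\infty$, where $b_0\neq0$. Let $\omega=\omega_0/\|b_0\|_\infty$. Then $\omega\in[0,1]$ and $\e_\nu\omega\ge\gamma\|b_0\|_2/\|b_0\|_\infty\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\e|\psi|\le\eps$, every policy has regret at most $2\eps$. So assume that observations are kept with probability at least $\eps$. By \eqref{eq:regret}, it suffices to bound $\e_\mu[|\eta|-\eta\pi]$. We first work on the event that all estimates have the stated accuracy and all calls to Lemma~\ref{lem:instruments} succeed.

\emph{The number of rounds.} Each chosen level has $\e_\mu[R\ind{p=v}]\ge m_0$. A peeling step therefore lowers $\e_\mu R$ by at least $\gamma m_0$, so there are at most $1/(\gamma m_0)$ such steps.

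Let $\Psi=\e_\mu[R(\eta-p)^2]$. It is at most one initially, and peeling does not increase it. In a refining step, write $r=\eta-v$ and let $\Delta$ be the increment before clipping. We have $s\,\e_\nu[ru_i]\ge\xi$, $|\Delta|\le\xi$, $|\Delta-s\xi u_i|\le h$, and $|r|\le2$. Hence
\[
\e_\nu(r-\Delta)^2-\e_\nu r^2\le-2(\xi^2-2h)+\xi^2\le-\xi^2/2 .
\]
Clipping cannot increase the error, since $|\eta|\le1$. So $\Psi$ falls by at least $m_0\xi^2/2$, and there are at most $2/(m_0\xi^2)$ refining steps.

\emph{The pieces.} In a peeling step, $\|\e_\nu[(\eta-v)u]\|_2\le3\xi D=\gamma\zeta$. By Lemma~\ref{lem:instruments}(b), for every polynomial $P$ of degree at most $k$, the function $\omega P$ is bounded and
\[
|\e_\nu[(\eta-v)\omega P]|\le\gamma\zeta\|b\|_2\le\zeta\,\e_\nu[\omega|P|].
\]
Thus the law $Q_j\propto c_j\mu\propto\omega\nu$ and the level $v_j$ satisfy the hypotheses of Theorem~\ref{thm:moment}.

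\emph{The regret.} At all times $R+\sum_jc_j=1$. There are at most $3/h$ levels, so at termination $\e_\mu R\le9m_0/h=\eps$. Let $\bar\pi=\sum_jc_j\sign(v_j)$. By \eqref{eq:pure},
\[
\e_\mu[|\eta|-\eta\bar\pi]=\e_\mu[R|\eta|]+2\sum_j\e_\mu\big[c_j|\eta|\ind{\pi^*\ne\sign(v_j)}\big]\le3\eps .
\]
Wherever $\eta\hat\pi<0$ we have $\eta\bar\pi\le0$. So $|\eta|-\eta\hat\pi\le2(|\eta|-\eta\bar\pi)$ everywhere, and the regret is at most $6\eps$.

\emph{The resources.} The quantities $1/\gamma$, $1/\xi$, $1/h$, $1/m_0$ and the number of rounds are polynomial in $D$, $1/\zeta$, and $1/\eps$. We sample from $\nu$ by accepting a draw from $\mu$ with probability $R\ind{p=v}$, which succeeds at rate at least $m_0$. Hoeffding's inequality and a union bound show that $n(\eps)$ observations make all steps succeed with probability at least $0.95$.

Apart from the Forster decomposition, each round adds polynomially many rational operations, and bit lengths grow additively across rounds. So the running time is polynomial. Finally, the labels enter only through
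\[
\e_\nu[Su_i]=\frac{\e[\psi R\ind{p=v}u_i]}{\e[|\psi|R\ind{p=v}]},
\]
whose denominator is at least $\eps m_0$. Queries of tolerance $\eps m_0\xi$ therefore suffice. This proves (a).

\emph{A linear policy.} Let $n_1=\lceil Cd/\eps^2\rceil$, and run \peel with accuracy $\eps_0=\eps/(100n_1)$. Draw $n_1$ fresh contexts from $\mu$. Assign each context $x$ to piece $j$ with probability $c_j(x)$, and to no piece with probability $R(x)$. Retain it if its piece has $|v_j|\ge\eps$, and label it $\sign(v_j)$.

By \eqref{eq:pure}, a draw is retained with a label different from $\pi^*$ with probability at most $\eps_0/\eps$. So with probability at least $0.99$, all retained labels agree with $\pi^*$. They are then strictly linearly separable, by a small shift of the intercept of $\theta$. Linear programming finds a separator $\hat\theta$. By the VC bound, with probability at least $0.99$, every linear rule that agrees with $\pi^*$ on the retained sample has
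\[
\Pr(\text{a new draw is retained and the rule differs from }\pi^*\text{ on it})\le\eps.
\]
On a piece with $|v_j|<\eps$,
\[
\e_{Q_j}|\eta|=\sign(v_j)\,\e_{Q_j}\eta+2\,\e_{Q_j}\big[|\eta|\ind{\pi^*\ne\sign(v_j)}\big]\le\eps+3\eps_0 .
\]
The unassigned mass is at most $\eps_0$. So the regret of $\sign(g_{\hat\theta})$ is at most $2(2\eps+4\eps_0)\le6\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Run \peel with $\Lambda=1$, so that $k=1$, and with $\mu$ the law of $X$. The analysis of rounds, pieces, and resources above uses only $|S|\le1$. The second claim of Theorem~\ref{thm:moment} gives
\[
\e_\mu|\hat\eta-\eta|\le\sum_j\e_\mu[c_j|\eta-v_j|]+\e_\mu R\le4\eps .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:lower} rests on two lemmas. In both, $\alpha\ge1$ is an integer and $G=\|Z\|_2^2/2$ for $Z\sim\mathcal N(0,I_{2\alpha})$. Thus $G$ has density $s^{\alpha-1}e^{-s}/(\alpha-1)!$.

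\begin{lemma}\label{lem:range}
For every polynomial $q$ of degree at most $m$, every Borel set $E$, and every $a>0$,
\begin{align}
\e[|q(G)|\ind{G\in E}]&\le9^m\Pr(G\in E)^{1/2}\,\e|q(G)|,\label{eq:hyper}\\
\e[|q(G)|\ind{G<a}]&\le\Big(\frac{15(m+\alpha)a}{\alpha^2}\Big)^\alpha\e|q(G)|.\label{eq:edge}
\end{align}
\end{lemma}

\begin{proof}
A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_4\le3^{j/2}\|P\|_2$ \citep[Chapters 9 and 11]{odonnell2014}. H\"older's inequality then gives $\|P\|_2\le3^j\|P\|_1$. Since $q(G)$ has degree at most $2m$ in $Z$, \eqref{eq:hyper} follows from Cauchy--Schwarz.

The Laguerre polynomials $L_i=L_i^{(\alpha-1)}$ are orthogonal for the law of $G$, with $\e L_i(G)^2=L_i(0)=\binom{i+\alpha-1}i$. They satisfy $|L_i(z)|\le L_i(0)e^{z/2}$ for $z\ge0$ \citep[22.14.13]{abramowitz1964}. Expanding $q$ in this basis and using Cauchy--Schwarz gives
\[
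q(z)^2e^{-z}\le K\,\e q(G)^2,\qquad K=\sum_{i=0}^mL_i(0)=\binom{m+\alpha}\alpha .
\]
Let $F=\sup_{s\ge0}|q(s)|e^{-s}$. Applying the last bound to $z\mapsto q(z/2)$ and substituting $z=2s$, we get
\[
F^2\le2^\alpha K\int_0^\infty q(s)^2e^{-2s}\frac{s^{\alpha-1}}{(\alpha-1)!}\,ds\le2^\alpha KF\,\e|q(G)| .
\]
So $F\le2^\alpha K\,\e|q(G)|$. The left side of \eqref{eq:edge} is at most $Fa^\alpha/\alpha!$. It remains to use $K\le(e(m+\alpha)/\alpha)^\alpha$, $\alpha!\ge(\alpha/e)^\alpha$, and $2e^2<15$.
\end{proof}

\begin{lemma}\label{lem:profile}
For every $\Lambda>1$ there are $c'_\Lambda>0$ and an integer $\alpha_\Lambda\ge1$ with the following property. For each $\alpha\ge\alpha_\Lambda$, there are an affine function $\ell$, a function $w(s)\in[1,\Lambda]$, a number $v>0$, and an integer $m\ge0$ with $m+1\ge c'_\Lambda\alpha$, such that $f=\tanh(w\ell/2)$ satisfies
\begin{gather*}
\e[(f(G)-v)q(G)]=0\quad\text{whenever }\deg q\le m,\\
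\e\max(-f(G),0)\ge\tfrac15(22\Lambda)^{-\alpha}.
\end{gather*}
For $\Lambda\ge2$ one can take $c'_\Lambda\ge c\sqrt\Lambda$ and $\alpha_\Lambda\le C$.
\end{lemma}

\begin{proof}
Let $\lambda=\min(2,\sqrt\Lambda)$, and write
\[
[\tanh(1/2),\ \tanh(\lambda/2)]=[v-\kappa,\ v+\kappa].
\]
We first choose $m$ and an interval $I=[a,b]$, with $0<a\le\alpha$, such that
\begin{equation}\label{eq:interval}
\frac{2b-a}a\le\frac\Lambda\lambda,\qquad
\e[|q(G)|\ind{G\notin I}]\le\frac\kappa3\,\e|q(G)|\quad\text{whenever }\deg q\le m .
\end{equation}

\emph{Case $\Lambda\ge600^2$.} Here $\lambda=2$ and $\kappa>0.14$. Let $L=\lfloor\sqrt\Lambda/300\rfloor\ge2$, and take
\[
m=(L-1)\alpha\ge\frac{\alpha\sqrt\Lambda}{900},\qquad a=\frac\alpha{600L},\qquad b=32L\alpha .
\]
Then $2b/a=38400L^2\le\Lambda/2$. By \eqref{eq:edge}, the event $\{G<a\}$ carries at most a fraction $40^{-\alpha}$ of $\e|q(G)|$. By \eqref{eq:hyper} and $\Pr(G>b)\le2^\alpha e^{-b/2}$, the event $\{G>b\}$ carries at most a fraction $e^{-5L\alpha}$. Since $1/40+e^{-10}<\kappa/3$, \eqref{eq:interval} holds for every $\alpha\ge1$.

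\emph{Case $1<\Lambda<600^2$.} Choose $\rho\in(0,1/2]$ with $(1+3\rho)/(1-\rho)\le\Lambda/\lambda$. Take
\[
m=\lfloor\rho^2\alpha/30\rfloor,\qquad a=(1-\rho)\alpha,\qquad b=(1+\rho)\alpha.
\]
The Chernoff bound gives $\Pr(G\notin I)\le2e^{-\rho^2\alpha/3}$. By \eqref{eq:hyper}, this event carries at most a fraction $\sqrt2e^{-\rho^2\alpha/11}$ of $\e|q(G)|$. So \eqref{eq:interval} holds for all large $\alpha$. For $\Lambda\ge2$, both $\rho$ and $\kappa$ can be bounded below by absolute constants, which gives the stated uniformity.

\emph{The function $f$.} Let $\ell(s)=(s-a/2)/(b-a/2)$. Outside $I$, set $w=\Lambda$, which defines $f$ there. Consider the functional
\[
q\mapsto-\e[(f(G)-v)q(G)\ind{G\notin I}]
\]
on polynomials of degree at most $m$. By \eqref{eq:interval}, $|f-v|\le2$, and $\kappa\le1$, its absolute value is at most $\kappa\,\e[|q(G)|\ind{G\in I}]$. By the Hahn--Banach theorem, it equals $\e[f_0(G)q(G)\ind{G\in I}]$ for some function $f_0$ with $|f_0|\le\kappa$. Set $f=v+f_0$ on $I$. This gives the orthogonality.

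On $I$ we have $2\operatorname{artanh}f\in[1,\lambda]$, while $0<\ell\le1$ and $\Lambda\ell\ge\Lambda a/(2b-a)\ge\lambda$. So $w=2\operatorname{artanh}(f)/\ell$ lies in $[1,\Lambda]$.

Finally, for $s\le a/4$ we have $\Lambda\ell(s)\le-\lambda/2$, so $f(s)\le-\tanh(1/4)<-1/5$. In both cases above,
\[
\Pr(G\le a/4)\ge e^{-a/4}\frac{(a/4)^\alpha}{\alpha!}\ge\Big(\frac a{4e\alpha}\Big)^\alpha\ge(22\Lambda)^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take any $\eps_\Lambda\le(110\Lambda)^{-\alpha_\Lambda}$ and $c_\Lambda\le c'_\Lambda/(48\log(22\Lambda))$. For $\Lambda\ge2$, these can be chosen in the stated form. Apply Lemma~\ref{lem:profile} with
\[
\alpha=\Big\lfloor\frac{\log(1/(5\eps))}{\log(22\Lambda)}\Big\rfloor\ge\alpha_\Lambda .
\]
Then $\e\max(-f(G),0)\ge\eps$. Also $1/\eps\le(22\Lambda)^{3\alpha}$, so $k'\le(m+1)/16$. Write $\beta=d^{-k'}=\eps^{c_\Lambda\log d}$. We take $d_\Lambda$ large enough that $\beta<\eps$, and larger than an absolute constant.

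\emph{The instances.} Let $N=\lceil\sqrt d\rceil$. The context $X=(y_1,\dots,y_{2\alpha})$ consists of independent standard Gaussian vectors in $\R^N$. The features are the constant and the $N(N+1)/2$ distinct entries of $W=\sum_iy_iy_i^T$, padded with zeros. For a unit vector $e$, the variable $G_e=e^TWe/2$ has the law of $G$, and $\ell(G_e)$ is linear in the features.

In instance $e$, draw $S\in\{-1,1\}$ with $\e[S\mid X]=f(G_e)$. Set $Y(t)=tS/2$, and let $T$ be an independent fair coin. The inverse-propensity score is $\psi=2TY=S$, so both assumptions hold. The \emph{reference instance} is defined in the same way, with $\e[S\mid X]=v$.

\emph{Near orthogonality.} Two random vectors in $\{\pm N^{-1/2}\}^N$ have $|e^Te'|>N^{-1/4}$ with probability at most $2\exp(-\sqrt N/2)$. By a union bound, there is a set $\mathcal E$ of $\lfloor\exp(\sqrt N/4)\rfloor$ unit vectors with $|e^Te'|\le N^{-1/4}$ for all distinct pairs.

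Let $r(z)=f(\|z\|_2^2/2)-v$ on $\R^{2\alpha}$. This function is rotation invariant. The rotational average of a polynomial of degree at most $2m+1$ is a polynomial of degree at most $m$ in $\|z\|_2^2$. So Lemma~\ref{lem:profile} shows that the Hermite components $r^{(j)}$ of $r$ vanish for $j\le2m+1$. Also $\|r\|_2\le1$, because $\|r\|_2^2$ is the variance of $f(G)$.

Put $r_e=f(G_e)-v$. The vectors $(e^Ty_i)_i$ and $(e'^Ty_i)_i$ are standard Gaussian with cross-covariance $(e^Te')I_{2\alpha}$. By Mehler's formula, for distinct $e,e'\in\mathcal E$,
\[
|\e[r_er_{e'}]|=\Big|\sum_{j\ge2m+2}(e^Te')^j\|r^{(j)}\|_2^2\Big|\le d^{-(m+1)/4}\le\beta^2/2 .
\]
Now fix a function $F(X)\in[-1,1]$, and suppose that $|\e[Fr_e]|>\beta$ for $M\ge1$ vectors $e\in\mathcal E$. Summing these $r_e$ with the appropriate signs gives
\[
M^2\beta^2<\Big\|\sum\pm r_e\Big\|_2^2\le M+M^2\beta^2/2,\qquad\text{so}\qquad M<2/\beta^2 .
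\]

\emph{The learner.} Fix the learner's random seed. Answer each query by its expectation under the reference instance. This determines a sequence of queries and an output $\pi$ that do not depend on $e$.

After averaging over $T$, each query has the form $F_0(X)+SF(X)$ with $|F|\le1$. Its expectations under instance $e$ and under the reference instance differ by $\e[Fr_e]$. Apply the bound on $M$ to each such $F$ and to $\pi$. It follows that, for all but
\[
2d^{2k'}\big(\exp(d^{1/5})+1\big)\le|\mathcal E|/10
\]
vectors $e$, all the answers are valid for instance $e$ and $|\e[\pi r_e]|\le\beta$. The displayed inequality holds for large $d$ because $k'\le d^{1/5}$ and $\sqrt N\ge d^{1/4}$.

For each such $e$, since $v=\e f(G)>0$,
\begin{align*}
\regret(\pi)&=\e|f(G)|-v\,\e\pi-\e[\pi r_e]\\
&\ge\e|f(G)|-\e f(G)-\beta\ \ge\ 2\eps-\beta\ >\ \eps .
\end{align*}
In each instance, let the oracle return the reference answer whenever that answer is valid. Averaging over the seed shows that, for some $e\in\mathcal E$, the regret exceeds $\eps$ with probability at least $0.9$.
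\end{proof}

\end{document}
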